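\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{LATCH: The exact price of squared penalties in constrained online convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Constrained Online Convex Optimization, a learner acts before seeing a convex loss and a convex constraint, and is judged by its regret and its squared constraint violations. Ferreira, Xavier and Soares showed that both can be $O(\log T)$ when the losses are strongly convex and some action satisfies every constraint. We find the optimal leading constant of the penalty and remove both hypotheses. For $L$-Lipschitz constraints on a set of radius $r$, our algorithm LATCH has penalty at most $(\kappa+o(1))L^2r^2\ln T$, where $\kappa=1.1709\ldots$ comes from a zero of a confluent hypergeometric function. This bound involves neither the dimension nor the curvature of the losses. Up to an additive constant, LATCH keeps the usual unconstrained regret bounds for strongly convex, exp-concave and convex losses. No algorithm with regret $T^{o(1)}$ can improve $\kappa$ uniformly over strongly convex problems. When no action is feasible and the comparator has a penalty budget $B$, a variant keeps the same regret with penalty $O((B+L^2r^2)\log T)$. For large subpolynomial budgets the optimal dimension-free constant is again explicit: the penalty is $(1/2+o(1))B\ln T$.
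\end{abstract}

\section{Introduction}

At each iteration $t=1,\dots,T$, a learner picks $x_t$ in a convex set $\K\subset\R^n$. It is then shown a convex loss $f_t$ and a convex constraint function $g_t$. This protocol is called Constrained Online Convex Optimization (COCO). The regret against a fixed action $u$ and the cumulative squared constraint violation, or \emph{penalty}, are
\[
\Reg_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr),\qquad
\CCV_{T,2}=\sum_{t=1}^T g_t^+(x_t)^2 ,
\]
where $g_t^+=\max\{0,g_t\}$. Given a budget $B\ge0$, the comparators are the points of
\[
\U_T(B)=\Bigl\{u\in\K:\ \sum_{t=1}^T g_t^+(u)^2\le B\Bigr\},
\]
and $\Reg_T=\max_{u\in\U_T(B)}\Reg_T(u)$. The standard problem is $B=0$, in which a comparator satisfies every constraint.

Below, $G$ and $L$ are Lipschitz constants of the losses and of the constraints, $m$ is the strong convexity modulus of the losses, and $D$ and $r$ are the diameter and the radius of $\K$.

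\subsection{Related Work}

We group earlier results by how they measure violation and by what they require of the comparator.

\paragraph{Squared violations.}
\citet{yuan} studied $\CCV_{T,2}$ for a fixed constraint. \citet{clasp} handled adversarial constraints with CLASP, which follows a gradient step by a projection onto the latest constraint. For convex losses it has regret $O(T^{\max\{\beta,1-\beta\}})$ and penalty $O(T^{1-\beta})$, for $\beta\in(0,1)$. Their main result, Theorem~2, gives $O(\log T)$ for both quantities under strong convexity. With the constants written out, their proof yields
\begin{equation}\label{eq:clasp}
\CCV_{T,2}\le 2L^2D^2+4L^2\Bigl(\frac{GD}{m}+\frac{G^2}{m^2}\Bigr)(1+\ln T).
\end{equation}
A factor $1/m$ is unavoidable for CLASP itself (Appendix~\ref{app:clasp}).

\paragraph{Linear violations.}
Most work concerns $\CCV_{T,1}=\sum_t g_t^+(x_t)$. For convex losses, \citet{sinha} obtain regret $O(\sqrt T)$ and $\CCV_{T,1}=O(\sqrt T\log T)$, and \citet{yu} give an anytime method with these rates. \citet{bala} reach $\CCV_{T,1}=O(T^{1/3})$ in the plane. \citet{selfcontraction} prove $\CCV_{T,1}=O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex ones, with constants that depend on the dimension. \citet{chasing} make that dependence polynomial. These bounds carry over to $\CCV_{T,2}$, because $g_t^+(x_t)\le LD$. The logarithmic ones deteriorate with both $n$ and $1/m$.

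\paragraph{Budgets.}
In adversarial bandits with knapsacks, a logarithmic loss against a budgeted comparator is unavoidable \citep{immorlica}. For nonnegative convex consumption functions, \citet{budget} obtain regret $O(\sqrt T)$ with consumption $O((B+\sqrt T)\log T)$, and prove a corresponding lower bound.

\paragraph{Ideas that we borrow.}
As in CLASP, a violation is paid for by the distance that the next iterate must move. From \citet{sinha} we take the plan of bounding the sum of the regret and an exponential of the violation, and then using $\Reg_T\ge-GDT$. The special function below appears in the two-experts algorithm of \citet{harvey}, where it plays a different role. Summarizing past constraints by one half-space is the device of \citet{haugazeau}. Storing the comparator's violations in an auxiliary variable follows the treatment of inseparable data by \citet{freund}. Our lower bounds use geometrically growing phases, a threat to stop, and a reduction to deterministic learners, as \citet{chasing} do for a movement problem.

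\subsection{Contributions}

We introduce \textbf{LATCH} (Learning with A Tangent to a Confluent Hypergeometric function). Define $c>0$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
\sum_{k\ge1}\frac{c^k}{(2k-1)\,k!}=1,\qquad c=0.8540\ldots,\qquad \kappa=\frac1c=1.1709\ldots
\end{equation}

\begin{itemize}[leftmargin=*]
\item \textbf{Strongly convex losses.} Without knowing $T$, LATCH guarantees
\[
\Reg_T\le\frac{G^2}{2m}\ln\Bigl(1+\frac{mrT}{G}\Bigr)+\frac{3Gr}{2},\qquad
\CCV_{T,2}\le L^2r^2\bigl(\sqrt{\kappa\ln(1+3T)}+5\bigr)^2 .
\]
In terms of the diameter, the penalty is at most $(\kappa/2+o(1))L^2D^2\ln T$. The condition number in \eqref{eq:clasp} has disappeared.

\item \textbf{Weaker curvature.} The same penalty bound holds for exp-concave losses, with logarithmic regret. For convex losses, regret $(1+o(1))Gr\sqrt T$ comes with penalty $(\kappa/2+o(1))L^2r^2\ln T$. At this order of regret, the bound for CLASP is $O(\sqrt T)$.

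\item \textbf{The constant $\kappa$ is exact.} A learner with regret at most $R$ can be forced to pay $(\kappa-o(1))L^2r^2\ln(T/(1+R/(Gr)))$, once $n/\ln\ln T\to\infty$ and $mr/G\to0$. LATCH attains this trade-off, and the leading constant of its strongly convex regret is optimal in the same regime.

\item \textbf{No feasible action.} For every $B\ge0$, a variant has the same regret bounds and penalty $O((B+L^2r^2)\log T)$. If $B\to\infty$, $B=T^{o(1)}$ and $n\to\infty$, the optimal penalty at logarithmic regret is $(1/2+o(1))B\ln T$, for each fixed $m\in(0,G/(2r)]$.
\end{itemize}

We know of no earlier determination of either constant. For $B=0$ we do not claim optimality in a fixed dimension, or when $m$ is comparable to $G/r$.

\section{Preliminaries}

This section fixes notation, records two tools, and lists the assumptions.

\paragraph{Tangents and a minimization inequality.}
For a symmetric matrix $A$, write $\|v\|_A^2=\ip{v}{Av}$. The Euclidean projection onto a closed convex set $S$ is $P_S$. The tangent at $x$ of a differentiable concave function $h$ is
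\[
h[x](y)=h(x)+\ip{\nabla h(x)}{y-x}\ \ge\ h(y).
\]
Let $q$ be a quadratic polynomial with Hessian $A\succeq0$, let $\lambda>0$, and let $y^+$ minimize $q-\lambda h$ over a compact convex set $Y$. Then
\begin{equation}\label{eq:prox}
q(u)\ \ge\ \min_Y(q-\lambda h)+\tfrac12\|u-y^+\|_A^2+\lambda\,h[y^+](u)\qquad\text{for all }u\in Y .
\end{equation}
To see this, expand $q$ around $y^+$ and use the optimality condition $\ip{\nabla q(y^+)-\lambda\nabla h(y^+)}{u-y^+}\ge0$.

\paragraph{The profile function.}
For $s\ge0$, let
\begin{equation}\label{eq:phi}
\varphi(s)=e^{s^2}-2s\int_0^s e^{v^2}\,dv=1-\sum_{k\ge1}\frac{s^{2k}}{(2k-1)\,k!}.
\end{equation}
Then $\varphi(0)=1$, $\varphi'(s)=-2\int_0^se^{v^2}dv$ and $\varphi''(s)=-2e^{s^2}$. So $\varphi$ is decreasing and concave, $\varphi(s)\le1-s^2$, and its only zero is $\sqrt c$. In the notation of \citet{harvey}, $\varphi(s)=M_0(s^2)$ and $2c=\gamma^2$.

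\paragraph{Assumptions.}

\begin{assumption}\label{as:1}
The set $\K$ is compact and convex, $0\in\K$, and $\|x\|\le r$ on $\K$, where $r>0$.
\end{assumption}

Any compact convex set contains the center of its smallest enclosing ball, so this is only a choice of origin. By Jung's theorem that ball has radius at most $D/\sqrt2$.

\begin{assumption}\label{as:2}
The functions $f_t,g_t:\R^n\to\R$ are convex. At points of $\K$, their subgradients have norm at most $G>0$ and $L>0$, respectively.
\end{assumption}

\begin{assumption}\label{as:3}
The learner knows $B$, and $\U_T(B)\neq\emptyset$. Until Section~\ref{sec:ext}, $B=0$.
\end{assumption}

Let $\nabla_t$ be a subgradient of $f_t$ at $x_t$. We use matrices in place of inverse step-sizes, so that one proof covers all classes of losses.

\begin{assumption}\label{as:4}
There are matrices $M_t\succeq0$ such that
\begin{equation}\label{eq:curv}
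f_t(u)\ge f_t(x_t)+\ip{\nabla_t}{u-x_t}+\tfrac12\|u-x_t\|^2_{M_t}\qquad(u\in\K).
\end{equation}
After iteration $t$ the learner chooses $A_t\succ0$, and $A_0=0$. A number $E_T\le GrT$ satisfies
\begin{equation}\label{eq:E}
\frac12\sum_{t=1}^T\|\nabla_t\|^2_{A_t^{-1}}+\frac12\sum_{t=1}^T\|u-x_t\|^2_{A_t-A_{t-1}-M_t}\le E_T\qquad(u\in\K).
\end{equation}
\end{assumption}

The left side of \eqref{eq:E} is the usual regret bound of online gradient and Newton methods in the absence of the $g_t$ \citep{zinkevich,hak}. Section~\ref{sec:analysis} gives $A_t$ and $E_T$ for each class.

\section{The LATCH algorithm}

LATCH adds a second term to the quadratic model of gradient descent. This term is $\lambda_t$ times a tangent to the concave function
\begin{equation}\label{eq:h}
h_t(y)=\varphi(a_t\|y\|),\qquad a_t=\frac{\sqrt c}{r}\Bigl(1-\frac1{2+Q_t}\Bigr),
\end{equation}
where $Q_t$ is a normalized count of past squared violations. The term is a lower bound on the unused regret allowance against each remaining comparator. A violation shows that no comparator is near $x_t$. Away from $x_t$ the tangent lies strictly above $h_t$, and so $\lambda_t$ can be raised.

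The algorithm also keeps an anchor $z_t$ and the half-space $Z_t=\{y:\ip{y-z_t}{z_t}\ge0\}$, which is all of $\R^n$ when $z_t=0$.

\begin{algorithm}[ht]
\caption{LATCH}\label{alg:latch}
\begin{algorithmic}
\Require $\K$, $r$, $L$, a rule for $A_t$, and an allowance $\rho>0$
\State $x_1=z_1=0$, \ $Q_1=0$, \ $\lambda_1=\rho$
\For{$t=1,2,\dots$}
\State Play $x_t$ and observe $f_t,g_t$
\State $\K_t=\K\cap Z_t\cap\{y:g_t(y)\le0\}$, \quad $z_{t+1}=P_{\K_t}(0)$
\State $\delta_t=\min\{\|x_t\|,\ g_t^+(x_t)/L\}$
\State $Q_{t+1}=Q_t+\delta_t^2/r^2$, \quad $\lambda_{t+1}=\lambda_t\exp(a_t^2\delta_t^2)$
\State $q_t(y)=\ip{\nabla_t}{y-x_t}+\frac12\|y-x_t\|_{A_t}^2+\lambda_t\,h_t[x_t](y)$
\State $x_{t+1}=\argmin_{y\in\K_t}\{q_t(y)-\lambda_{t+1}h_{t+1}(y)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration consists of one projection and one smooth strongly convex minimization over $\K_t$. Apart from $A_t$, the state is two vectors and two scalars, so past constraints are not stored. Setting $\rho=0$ and $A_t=I/\eta_t$, and omitting $Z_t$, gives back CLASP.

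The choice of $\varphi$ comes from the identity $\varphi(s)-s\varphi'(s)=e^{s^2}$. It says that sending the learner from $x_t$ back to the origin permits $\lambda_t$ to grow by exactly $\exp(a_t^2\|x_t\|^2)$. The adversary of Section~\ref{sec:lower} makes essentially this move again and again.

\section{Bounding $\CCV_{T,2}$}

Three lemmas connect the penalty to the multiplier $\lambda_{T+1}$. They are proved in the Appendix. Write $Q=Q_{T+1}$. The first lemma shows that truncating the violation at $\|x_t\|$ loses little.

\begin{lemma}\label{lem:anchor}
We have $\U_T(0)\subset\K_t$ for all $t\le T$, so LATCH is well defined. Moreover, $\CCV_{T,2}\le L^2r^2(1+\sqrt Q)^2$.
\end{lemma}

The second is the central inequality. It extends the identity above to moves in every direction, with no loss in the exponent.

\begin{lemma}\label{lem:key}
The function $H(y)=\varphi(\|y\|)$ is smooth and concave on $\R^n$. If $H(x)\ge0$ and $0\le\delta\le\min\{\|x\|,\|x-y\|\}$, then
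\[
H[x](y)\ge e^{\delta^2}H(y).
\]
\end{lemma}

\begin{lemma}\label{lem:growth}
For every $u\in\K$, we have $\lambda_{T+1}h_{T+1}(u)\ge\rho\,e^{cQ}/(2+Q)^3$.
\end{lemma}

\section{Analysis of LATCH}\label{sec:analysis}

We first prove one bound for all losses and then specialize it. Put
\[
\ell_T=\ln\bigl(1+3GrT/\rho\bigr).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:1} to~\ref{as:4} with $B=0$, LATCH satisfies
\[
\Reg_T\le E_T+\rho\qquad\text{and}\qquad
\CCV_{T,2}\le L^2r^2\bigl(\sqrt{\kappa\,\ell_T}+5\bigr)^2 .
\]
\end{theorem}

\begin{proof}
Let $y\in\K_t$. Since $g_t(y)\le0$, we have $\|x_t-y\|\ge g_t^+(x_t)/L\ge\delta_t$. Also $\|x_t\|\ge\delta_t$ and $a_t\|x_t\|<\sqrt c$. Lemma~\ref{lem:key}, applied to $a_tx_t$, $a_ty$ and $a_t\delta_t$, gives
\[
\lambda_t\,h_t[x_t](y)\ge\lambda_{t+1}h_t(y)\ge\lambda_{t+1}h_{t+1}(y).
\]
The last step holds because $a_{t+1}\ge a_t$ and $\varphi$ decreases. Completing the square in the other two terms of $q_t$, we get
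\begin{equation}\label{eq:min}
\min_{\K_t}\,(q_t-\lambda_{t+1}h_{t+1})\ge-\tfrac12\|\nabla_t\|^2_{A_t^{-1}} .
\end{equation}

Fix $u\in\U_T(0)$ and let $\Psi_t=\lambda_th_t[x_t](u)$. By Lemma~\ref{lem:anchor}, $u\in\K_t$. Hence \eqref{eq:prox} and \eqref{eq:min} give
\begin{equation}\label{eq:step}
\ip{\nabla_t}{x_t-u}\le\tfrac12\|\nabla_t\|^2_{A_t^{-1}}+\tfrac12\|u-x_t\|^2_{A_t}-\tfrac12\|u-x_{t+1}\|^2_{A_t}+\Psi_t-\Psi_{t+1}.
\end{equation}
The tangent at $x_1=0$ is the constant $1$, so $\Psi_1=\rho$. Summing \eqref{eq:step} and using \eqref{eq:curv} and \eqref{eq:E},
\begin{equation}\label{eq:master}
\Reg_T(u)+\Psi_{T+1}\le E_T+\rho .
\end{equation}
By concavity and Lemma~\ref{lem:growth}, $\Psi_{T+1}\ge\rho e^{cQ}/(2+Q)^3>0$. This proves the regret bound.

For the penalty, insert $\Reg_T(u)\ge-2GrT$ and $E_T\le GrT$ in \eqref{eq:master}. This gives
\[
cQ\le\ell_T+3\ln(2+Q).
\]
Since $\ln(2+Q)\le\ln2+\sqrt{Q/2}$ and $c>3/4$, it follows that $Q\le\kappa\ell_T+3\sqrt Q+3$. Thus $(\sqrt Q-3/2)^2\le\kappa\ell_T+21/4$, and so $\sqrt Q\le\sqrt{\kappa\ell_T}+4$. Lemma~\ref{lem:anchor} finishes the proof.
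\end{proof}

We now check Assumption~\ref{as:4} for three classes of losses. In each case only the term $t=1$ survives in the second sum of \eqref{eq:E}, and $\|u-x_1\|\le r$.

\paragraph{Convex losses.}
Take $M_t=0$ and $A_t=(G\sqrt T/r)I$. Each of the two terms in \eqref{eq:E} is at most $Gr\sqrt T/2$, so we may take
\begin{equation}\label{eq:Ecvx}
E_T=Gr\sqrt T .
\end{equation}

\paragraph{Strongly convex losses.}
Take $M_t=mI$ and $A_t=(mt+G/r)I$. Comparing the first sum with an integral gives
\begin{equation}\label{eq:Esc}
E_T=\frac{G^2}{2m}\ln\Bigl(1+\frac{mrT}{G}\Bigr)+\frac{Gr}2 .
\end{equation}

\paragraph{Exp-concave losses.}
Suppose that $f_t$ is differentiable and $e^{-\alpha f_t}$ is concave on $\K$. Lemma~3 of \citet{hak}, with diameter $2r$, states that \eqref{eq:curv} holds with $M_t=\beta\nabla_t\nabla_t^\top$, where $\beta=\frac12\min\{\alpha,1/(8Gr)\}$. Take $A_t=(G/r)I+\sum_{\tau\le t}M_\tau$. Then
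\[
\beta\|\nabla_t\|^2_{A_t^{-1}}=1-\frac{\det(A_t-M_t)}{\det A_t}\le\ln\frac{\det A_t}{\det(A_t-M_t)} .
\]
Telescoping, and bounding $\det A_T$ by $(\operatorname{tr}A_T/n)^n$, gives
\begin{equation}\label{eq:Eexp}
E_T=\frac n{2\beta}\ln\Bigl(1+\frac{\beta GrT}{n}\Bigr)+\frac{Gr}2 .
\end{equation}

All three values are at most $GrT$; for the last two, use $\ln(1+x)\le x$. Only the convex case needs the horizon.

\begin{corollary}\label{cor:upper}
With $\rho=Gr$, LATCH has regret at most $E_T+Gr$, where $E_T$ is given by \eqref{eq:Ecvx}, \eqref{eq:Esc} or \eqref{eq:Eexp}. In all three cases,
\[
\CCV_{T,2}\le L^2r^2\bigl(\sqrt{\kappa\ln(1+3T)}+5\bigr)^2=(\kappa+o(1))L^2r^2\ln T .
\]
For convex losses, $\rho=Gr\sqrt T/\ln T$ gives regret at most $(1+o(1))Gr\sqrt T$ and penalty at most $(\kappa/2+o(1))L^2r^2\ln T$. The $o(1)$ terms depend on $T$ alone.
\end{corollary}

\section{Optimality of LATCH}\label{sec:lower}

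Fix $\K,T,G,L,B$, a number $R\ge0$, and $m$ with $0\le2mr\le G$. The value $m=0$ stands for convex losses. Call a learner \emph{$R$-admissible} if its expected $\Reg_T$ is at most $R$ on every sequence that satisfies Assumptions~\ref{as:2} and~\ref{as:3} and has $m$-strongly convex losses. The learner may randomize, know every parameter, and use unlimited memory and computation.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\zeta\in(0,1)$ there is $C\ge2$ with the following property. Let $T\ge3$, $n\ge C\ln\ln T$, $0\le m\le G/(Cr)$ and $B=0$, and let $\K$ be the ball of radius $r$. For every $R$-admissible learner there is a fixed sequence on which
\[
\mathbb E\,\CCV_{T,2}\ge(1-\zeta)\,\kappa L^2r^2\Bigl(\ln\frac{T}{1+R/(Gr)}-C\Bigr).
\]
\end{theorem}

\paragraph{Reductions.}
The following steps apply for every $B$.

First, replace each action by its mean. This gives a deterministic learner whose regret and penalty are no larger, by Jensen's inequality. An adaptive construction against that learner produces a fixed sequence.

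Second, the regret guarantee holds on prefixes:
\begin{equation}\label{eq:prefix}
\Reg_t(u)\le R\qquad\text{for all }t\le T\text{ and }u\in\U_t(B).
\end{equation}
Indeed, the sequence could continue with loss $\frac m2\|x-u\|^2$ and constraint $0$. This keeps $u$ a comparator and cannot decrease the regret against it.

Third, measure actions in units of $r$, constraints in units of $Lr$, and losses in units of $(G-mr)r$. Then $\K$ is the unit ball. The adversary may use $1$-Lipschitz constraints and the losses
\[
\mu\|x\|^2-\ip ex,\qquad\|e\|\le1,\qquad \mu=\frac{mr}{2(G-mr)}\le\frac{mr}{G}\le\frac12 .
\]
The regret bound becomes $R'\le2R/(Gr)$ and the budget becomes $B'=B/(Lr)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Constants.} Choose $b>c$ with $c/b>1-\zeta$, and let $\Theta(s)=2b\int_0^se^{bv^2}dv$. By \eqref{eq:phi}, $e^b-\Theta(1)=\varphi(\sqrt b)<0$. So there is $\varepsilon\in(0,1)$ with
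\begin{equation}\label{eq:eps}
\Theta(1)-\Theta(\varepsilon)\ge e^b .
\end{equation}
Put $\omega=e^{b\varepsilon^2}-1$. Choose $\xi\in(0,\varepsilon)$ so small that
\[
4\xi\,\Theta(1)\le\omega\qquad\text{and}\qquad(1-\xi/\varepsilon)^2/b\ge(1-\zeta)\kappa .
\]
For $C$ large we have $\mu\le\xi$.

Let $N=1+\lceil\ln T/(b\varepsilon^2)\rceil$. There are unit vectors $e_1,\dots,e_N$ with $|\ip{e_i}{e_k}|\le\xi$ for $i\ne k$. Indeed, for independent uniform vectors in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the probability of failure by $N(N-1)e^{-n\xi^2/2}$. This is less than $1$ for $C$ large.

\emph{The adversary.} Phase $k$ has a scale $\Gamma_k$, starting from $\Gamma_1=R'+2/\omega$. It is launched only if $C_1\Gamma_k\le T$, where $C_1=\Theta(1)(1+\omega)/\omega$. Within the phase, write $\Gamma=\Gamma_k$ and $J=\lfloor\Gamma(\Theta(1)-\Theta(\varepsilon))\rfloor\ge1$. Define thresholds $\vartheta_j\in[\varepsilon,1]$ by
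\[
\Theta(\vartheta_j)=\Theta(\varepsilon)+(j-1)/\Gamma,\qquad j=1,\dots,J+1 .
\]
The loss throughout the phase is $\mu\|x\|^2-\ip{e_k}x$. Let $t$ be the $j$th iteration of the phase, and put $p_t=\ip{e_k}{x_t}$.
\begin{itemize}[leftmargin=*]
\item If $p_t<\vartheta_j$, the adversary reveals $g_t=0$.
\item Otherwise it \emph{cuts}: it reveals $g_t(x)=\ip{e_k}x-\xi$, sets $\Gamma_{k+1}=\Gamma_ke^{b\vartheta_j^2}$, and ends the phase.
\end{itemize}
After the last phase it uses the loss $\mu\|x\|^2$ and the constraint $0$. The origin is always feasible.

Each scale is at least $1+\omega$ times the previous one. Since $C_1\Gamma_1\ge1$, at most $N$ phases are launched. Moreover, $\Theta(1)\sum_{i\le k}\Gamma_i\le C_1\Gamma_k$. So a launched phase has room for its $J$ iterations, provided each earlier phase ended within its own limit.

\emph{Every phase ends with a cut.} Define
\[
W_t=R'+\sum_{\tau\le t}(p_\tau+2\xi).
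\]
We show by induction that $W\le\Gamma_k$ at the start of phase $k$, and that the phase has a cut within $J$ iterations. The first claim is clear for $k=1$.

Suppose that it holds for phase $k$. We have
\[
\vartheta_i/\Gamma\le\int_{\vartheta_i}^{\vartheta_{i+1}}s\,\Theta'(s)\,ds=e^{b\vartheta_{i+1}^2}-e^{b\vartheta_i^2}.
\]
Also $2\xi J\le\omega\Gamma/2$ and $1\le\omega\Gamma/2$. Hence, for $j\le J+1$,
\begin{equation}\label{eq:bank}
\Gamma+\sum_{i<j}\vartheta_i+2\xi J\le\Gamma e^{b\vartheta_j^2}-\omega\Gamma+\frac{\omega\Gamma}2\le\Gamma e^{b\vartheta_j^2}-1 .
\end{equation}
Assume that $J$ iterations pass without a cut, the last being $t$. By \eqref{eq:bank} and \eqref{eq:eps}, $W_t\le\Gamma e^b-1<J$. On the other hand, $e_k$ satisfies all the earlier cuts. So \eqref{eq:prefix} gives
\[
R'\ge\Reg_t(e_k)\ge J-\sum_{\tau\le t}(p_\tau+\mu+\xi),
\]
and therefore $W_t\ge J$. This is a contradiction.

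Thus a cut occurs at some index $j\le J$. At that iteration $p_t\le1$, so \eqref{eq:bank} gives $W_t\le\Gamma e^{b\vartheta_j^2}=\Gamma_{k+1}$. The induction is complete.

\emph{The penalty.} The cut in phase $k$ costs the learner at least
\[
(\vartheta_j-\xi)^2\ge(1-\xi/\varepsilon)^2\vartheta_j^2\ge(1-\zeta)\,\kappa\ln(\Gamma_{k+1}/\Gamma_k).
\]
The first phase that is not launched has scale above $T/C_1$. The total penalty is therefore at least $(1-\zeta)\kappa\ln(T/(C_1\Gamma_1))$. Restoring the units proves the theorem.
\end{proof}

\paragraph{The exact trade-off.}
Let $V^\star(T,R)$ be the infimum of the worst-case expected penalty over $R$-admissible learners on the ball. Apply Theorem~\ref{thm:upper} with $\rho=R/2$ and compare with Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:exact}
Let $E_T$ be \eqref{eq:Ecvx} if $m=0$ and \eqref{eq:Esc} if $m>0$. Suppose that $R\ge2E_T$, and that $GrT/R\to\infty$, $n/\ln\ln T\to\infty$ and $mr/G\to0$. Then
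\[
V^\star(T,R)=(\kappa+o(1))\,L^2r^2\ln\frac{GrT}{R}.
\]
\end{corollary}

Theorem~\ref{thm:lower} also applies to a fixed $m>0$. For each $\zeta$ and each small enough $m$, regret $T^{o(1)}$ forces a penalty of $(1-\zeta-o(1))\kappa L^2r^2\ln T$.

Its proof works for every $\K$ between $\operatorname{conv}\{0,re_1,\dots,re_N\}$ and the ball. That polytope has diameter at most $r\sqrt{2+2\xi}$, and $\xi$ can be taken arbitrarily small. So the constant $\kappa/2=0.5854\ldots$ in front of $L^2D^2\ln T$ is optimal as well.

\paragraph{The regret constants.}
On the ball with $n\ge3$ and no constraints, the minimax regret for convex losses is $Gr\sqrt T$ \citep{abernethy}. A version of their argument, given in Appendix~\ref{app:regret}, shows that strongly convex losses force regret $\frac{(G-2mr)^2}{2m}\ln T-O(1)$. Hence, as $mr/G\to0$, LATCH attains the best coefficient of $\ln T$ in the regret and in the penalty simultaneously.

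\section{Extensions}\label{sec:ext}

\paragraph{No feasible action.}
A common feasible point need not exist. For instance, \citet{clasp} note that there is none in their support vector machine experiment. We now allow any $B\ge0$, using one extra scalar $s$ that represents the square root of the budget a comparator has spent.

Choose $w\ge Lr$, and put $\sigma=\sqrt B+2w$ and $\Lambda=\sigma^2/2+w\sigma$. Define
\[
\psi(s)=\begin{cases}e^{-2s^2/\sigma^2},&0\le s\le\sigma/2,\\[2pt] 2e^{-1/2}(1-s/\sigma),&\sigma/2\le s\le\sigma,\end{cases}
\qquad
h(y,s)=\psi(s)-\frac w\sigma\,\frac{\|y\|^2}{r^2}.
\]

\begin{algorithm}[ht]
\caption{LATCH with a budget}\label{alg:budget}
\begin{algorithmic}
\Require $\K$, $r$, $B$, $w$, a rule for $A_t$, and $\rho>0$
\State $x_1=0$, \ $s_1=0$, \ $\lambda_1=\rho$
\For{$t=1,2,\dots$}
\State Play $x_t$ and observe $f_t,g_t$
\State $\delta_t=\min\{g_t^+(x_t),2w\}$, \quad $\lambda_{t+1}=\lambda_t(1+\delta_t^2/\Lambda)$
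\State $Y_t=\{(y,s,s'):\ y\in\K,\ s\ge0,\ (s^2+g_t^+(y)^2)^{1/2}\le s'\le\sqrt B\}$
\State $q_t(y,s)=\ip{\nabla_t}{y-x_t}+\frac12\|y-x_t\|^2_{A_t}+\lambda_t\,h[x_t,s_t](y,s)$
\State Find $(y,s,s')\in Y_t$ minimizing $q_t(y,s)-\lambda_{t+1}h(y,s')$
\State $(x_{t+1},s_{t+1})=(y,s')$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound with a budget]\label{thm:bupper}
Under Assumptions~\ref{as:1} to~\ref{as:4}, Algorithm~\ref{alg:budget} has $\Reg_T\le E_T+\rho$ and
\[
\sqrt{\CCV_{T,2}}\le\sqrt B+(\sqrt B+4w)\sqrt{\tfrac12\bigl(\ell_T+\ln(\sigma/w)\bigr)} .
\]
\end{theorem}

\begin{theorem}[Lower bound with a budget]\label{thm:blower}
For every $n\ge1$ and $\zeta\in(0,1)$ there is $C$ with the following property. Let $\K$ be the ball of radius $r$ in a dimension at least $n$, and let $0\le2mr\le G$ and $B>0$. For every $R$-admissible learner there is a fixed sequence on which
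\[
\mathbb E\,\CCV_{T,2}\ge(1-\zeta)\,\frac n{n+4}\cdot\frac B2\Bigl(\ln\frac T{1+R/(Gr)+B/(Lr)^2}-C\Bigr).
\]
\end{theorem}

Both theorems are proved in the Appendix. Take $\rho=Gr$ and $w=\max\{Lr,\sqrt B/\ln T\}$, so that $\sigma/w\le2+\ln T$. The regret is then logarithmic for strongly convex and exp-concave losses, and the penalty is $O((B+L^2r^2)\log T)$.

If $B/(Lr)^2\to\infty$, this penalty is at most $(1/2+o(1))B\ln T$. Fix $G,L,r$ and $m\in(0,G/(2r)]$, and require regret $T^{o(1)}$. By Theorem~\ref{thm:blower}, the constant $1/2$ is exact when $B=T^{o(1)}$ and the dimension tends to infinity at any rate. The order $B\log T$ is necessary already on the line.

\paragraph{First-order feedback and multiple constraints.}
Both algorithms may replace $g_t$ by its linearization at $x_t$. This leaves the learner's penalty unchanged and can only enlarge $\U_T(B)$. For LATCH, $\K_t$ is then the intersection of $\K$ with two half-spaces. If several constraints arrive at once, taking $g_t$ to be their maximum bounds the sum of the largest squared violations, with no dependence on their number.

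\section{Conclusions}

A logarithmic squared penalty requires neither strong convexity nor a common feasible point. Curvature determines the regret, while the penalty is governed by the radius of the action set and by the comparator's budget. The optimal dimension-free coefficients of $\ln T$ are $\kappa L^2r^2$ for feasible problems and $B/2$ for large subpolynomial budgets. We have not determined the exact constant when $B$ is comparable to $L^2r^2$, or when $B=0$ and $m$ is comparable to $G/r$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:anchor}}

The optimality condition for $z_{t+1}=P_{\K_t}(0)$ says that $\K_t\subset Z_{t+1}$. Since $Z_1=\R^n$, induction gives $\U_T(0)\subset\K_t$ and $x_t\in Z_t$ for all $t\le T$.

Every $y\in Z_t$ satisfies $\|y-z_t\|^2\le\|y\|^2-\|z_t\|^2$. Taking $y=x_t$, and then $y=z_{t+1}$, we obtain
\[
\|x_t-z_t\|\le\|x_t\|,\qquad\sum_{t=1}^T\|z_{t+1}-z_t\|^2\le\|z_{T+1}\|^2\le r^2 .
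\]
Since $g_t(z_{t+1})\le0$,
\[
g_t^+(x_t)/L\le\|x_t-z_{t+1}\|\le\|x_t\|+\|z_{t+1}-z_t\| .
\]
Whichever term attains the minimum defining $\delta_t$, it follows that $g_t^+(x_t)/L\le\delta_t+\|z_{t+1}-z_t\|$. The triangle inequality in $\R^T$ now gives $\sqrt{\CCV_{T,2}}\le L(r\sqrt Q+r)$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

By \eqref{eq:phi}, $H$ is an everywhere convergent power series in $\|y\|^2$, so it is smooth. At $p\ne0$, the matrix $-\nabla^2H(p)$ has eigenvalue $2e^{\|p\|^2}$ along $p$, and eigenvalue $-\varphi'(\|p\|)/\|p\|\ge2$ on the orthogonal complement. Let $v$ be a unit vector and $\chi=\ip pv^2/\|p\|^2$. Convexity of the exponential gives
\begin{equation}\label{eq:hess}
-\ip v{\nabla^2H(p)v}\ge2\bigl(\chi e^{\|p\|^2}+1-\chi\bigr)\ge2e^{\ip pv^2}.
\end{equation}
By continuity, the outer inequality also holds at $p=0$. In particular $H$ is concave, which settles the case $\delta=0$.

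Suppose next that $\|x-y\|=\delta>0$, and write $x=y+\delta v$. The condition $\|x\|\ge\delta$ reads $\|y\|^2+2\delta\ip yv\ge0$. The function $s\mapsto\|y\|^2+2s\ip yv$ is affine and nonnegative at $0$ and at $\delta$, so it is nonnegative on $[0,\delta]$. On that interval,
\[
\ip{y+sv}v^2\ge s^2+2s\ip yv\ge s^2-\|y\|^2 .
\]
Integration by parts and \eqref{eq:hess} give
\begin{align*}
H[x](y)-H(y)&=-\int_0^\delta s\,\ip v{\nabla^2H(y+sv)v}\,ds\\
&\ge e^{-\|y\|^2}\int_0^\delta2se^{s^2}ds=e^{-\|y\|^2}\bigl(e^{\delta^2}-1\bigr).
\end{align*}
Since $H(y)\le1-\|y\|^2\le e^{-\|y\|^2}$, the claim follows in this case.

Finally, suppose that $\|x-y\|>\delta>0$. The function $F=H[x]-e^{\delta^2}H$ is convex, and $F(x)\le0$ because $H(x)\ge0$. Let $\theta=\delta/\|x-y\|$ and $y'=(1-\theta)x+\theta y$. The previous case applies to $y'$, so
\[
0\le F(y')\le(1-\theta)F(x)+\theta F(y)\le\theta F(y).
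\]
Hence $F(y)\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Since $\delta_t\le r$, we have $2+Q_t\ge1+Q_{t+1}$. Therefore
\begin{align*}
\ln\frac{\lambda_{T+1}}\rho&=c\sum_{t=1}^T\Bigl(1-\frac1{2+Q_t}\Bigr)^2(Q_{t+1}-Q_t)\\
&\ge cQ-2c\sum_{t=1}^T\frac{Q_{t+1}-Q_t}{1+Q_{t+1}}\ \ge\ cQ-2\ln(1+Q),
\end{align*}
where the last step uses $c<1$. Concavity of $\varphi$, together with $\varphi(0)=1$ and $\varphi(\sqrt c)=0$, gives
\[
h_{T+1}(u)\ge\varphi(a_{T+1}r)\ge\frac1{2+Q}.
\]
Multiplying the two bounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:bupper}}

The function $\psi$ is continuously differentiable, decreasing and concave, with $\psi(0)=1$, $\psi'(0)=0$ and $\psi(\sigma)=0$. Hence $\psi(\sqrt B)\ge1-\sqrt B/\sigma=2w/\sigma$, and
\begin{equation}\label{eq:hrange}
w/\sigma\le h(y,s)\le\psi(s)\le1\qquad\text{on }\K\times[0,\sqrt B].
\end{equation}
Moreover, $-\psi'(s)/\psi(s)\ge4s/\sigma^2$ on $[0,\sigma)$. This is an equality on the first piece, and on the second it amounts to $4s(\sigma-s)\le\sigma^2$. Integrating,
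\begin{equation}\label{eq:psi}
\psi(s)\ge\psi(s')\exp\bigl(2(s'^2-s^2)/\sigma^2\bigr)\qquad(0\le s\le s'\le\sqrt B).
\end{equation}

Fix $u\in\U_T(B)$ and let $S_t=(\sum_{\tau<t}g_\tau^+(u)^2)^{1/2}$. The set $Y_t$ is compact and contains $(u,S_t,S_{t+1})$. It is convex because $g_t^+$ is convex and nonnegative. So the algorithm is well defined.

For $(y,s,s')\in Y_t$ we have
\begin{align*}
h[x_t,s_t](y,s)&\ge h(y,s)+\frac w{\sigma r^2}\|y-x_t\|^2\\
&\ge h(y,s')+\psi(s')\frac{g_t^+(y)^2}{\sigma^2/2}+\frac{L^2\|y-x_t\|^2}{w\sigma}\\
&\ge h(y,s')\Bigl(1+\frac{(g_t^+(y)+L\|y-x_t\|)^2}{\Lambda}\Bigr)\\
&\ge h(y,s')\bigl(1+\delta_t^2/\Lambda\bigr).
\end{align*}
The first line uses the concavity of $\psi$. The second uses \eqref{eq:psi} and $w\ge Lr$. The third uses \eqref{eq:hrange} and the Cauchy--Schwarz inequality. The fourth uses the Lipschitz continuity of $g_t^+$.

Consequently, the minimum computed in iteration $t$ is at least $-\frac12\|\nabla_t\|^2_{A_t^{-1}}$. Apply \eqref{eq:prox} on $Y_t$ at the point $(u,S_t,S_{t+1})$, viewing $q_t(y,s)$ and $h(y,s')$ as functions of $(y,s,s')$. This yields \eqref{eq:step} with
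\[
\Psi_t=\lambda_t\,h[x_t,s_t](u,S_t).
\]
Again $\Psi_1=\rho$, so \eqref{eq:master} holds. By \eqref{eq:hrange}, $\Psi_{T+1}\ge\lambda_{T+1}w/\sigma>0$. This proves the regret bound. Together with $\Reg_T(u)\ge-2GrT$, it also gives $\ln(\lambda_{T+1}/\rho)\le\ell_T+\ln(\sigma/w)$.

Since $\ln(1+x)\ge x/(1+x)$ and $\delta_t\le2w$,
\[
\sum_{t=1}^T\delta_t^2\le(\Lambda+4w^2)\ln\frac{\lambda_{T+1}}\rho .
\]
Here $\Lambda+4w^2=B/2+3w\sqrt B+8w^2\le\frac12(\sqrt B+4w)^2$. Finally, $g_t^+(x_t)\le g_t^+(u)+2Lr$ implies $g_t^+(x_t)\le g_t^+(u)+\delta_t$. The triangle inequality in $\R^T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:blower}}

Apply the reductions of Section~\ref{sec:lower}, and let $e_1,\dots,e_n$ be orthonormal. Choose $q\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:q}
\frac{q^2(1-q^2)}{4\ln(1/q)}\ge\frac{1-\zeta}2 .
\end{equation}
Let $J\ge1$ be an integer, to be fixed below. For $1\le j\le J$, put
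\[
s_j=(1-q)q^{J+j},\qquad N_j=\Bigl\lceil\frac{(1-q^2)B'}{s_j^2}\Bigr\rceil,\qquad\nu_j=\frac{(1-q^2)B'}{s_j^2N_j}\le1 .
\]
Since $\mu\le1/2$, we have $\mu s_j^2\le(1-q)s_J/2$ for every $j$.

\paragraph{The adversary.}
It runs stages $(k,j)$, with $1\le k\le n$ and $1\le j\le J$, in lexicographic order. In stage $(k,j)$, let $p_t=\ip{e_k}{x_t}$.
\begin{itemize}[leftmargin=*]
\item If $p_t<qs_j/2$, it \emph{pushes}: $f_t(x)=\mu\|x\|^2-\ip{e_k}x$ and $g_t=0$.
\item Otherwise it \emph{charges}: $f_t(x)=\mu\|x\|^2$ and $g_t(x)=\sqrt{\nu_j}\,\ip{e_k}x$.
\end{itemize}
The stage ends after $N_j$ charges. A completed stage costs the learner at least $q^2(1-q^2)B'/4$. The total number of charges is at most $P=n(J+B'/s_J^2)$. After the last stage, the adversary uses the loss $\mu\|x\|^2$ and the constraint $0$. The origin has zero penalty throughout.

\paragraph{The duration.}
Up to the end of stage $(k,j)$, the point $u=s_je_k$ has penalty at most $(1-q^2)B'\sum_{i\le j}q^{2(j-i)}\le B'$. Let $t\le T$ be an iteration of this stage, and let $\theta$ count the pushes made so far in direction $e_k$. By \eqref{eq:prefix},
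\[
R'\ge\Reg_t(u)\ge\theta s_j-\sum_{\text{pushes }\tau\le t}p_\tau-\mu s_j^2\,t .
\]
A push made in a stage with second index $i$ has $p_\tau+\mu s_j^2\le s_i/2$. Each charge contributes $\mu s_j^2\le s_J$. Writing $j(\tau)$ for the second index at iteration $\tau$, we conclude that
\[
\theta s_j\le W,\qquad\text{where}\quad W=R'+Ps_J+\frac12\sum_{\text{pushes }\tau\le t}s_{j(\tau)} .
\]

Consider $\Phi=2W-\theta s_j$. It starts at $2(R'+Ps_J)$, is constant within a stage, and satisfies $\Phi\ge W\ge\theta s_j$. When $j$ increases by one, $\Phi$ increases by $(1-q)\theta s_j$, so it is multiplied by at most $2-q\le1/q$. When $k$ increases, $\theta$ is reset to zero and $\Phi$ becomes $2W\le2\Phi$. Thus, at all times,
\[
\Phi\le2^nq^{-nJ}(R'+Ps_J).
\]
Since $\theta\le\Phi/s_J$, the number of iterations spent in the stages is at most
\[
P+n2^nq^{-nJ}\bigl(R'/s_J+P\bigr)\le C_2(1+R'+B')\,q^{-(n+4)J},
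\]
where $C_2$ depends only on $n$ and $q$.

\paragraph{The penalty.}
Let $J$ be the largest integer for which the right-hand side is less than $T$. If $J<1$, the theorem is trivial for $C$ large. Otherwise all $nJ$ stages finish before the horizon, and the penalty is at least $nJq^2(1-q^2)B'/4$. By maximality,
\[
(J+1)(n+4)\ln(1/q)\ge\ln\frac T{C_2(1+R'+B')} .
\]
Combining this with \eqref{eq:q} and restoring the units proves the theorem. \qed

\subsection{The regret constant for strongly convex losses}\label{app:regret}

We adapt the orthogonal-gradient adversary of \citet{abernethy}. Let $\K$ be the ball of radius $r$, with $n\ge3$, $0<2mr\le G$ and $g_t=0$. As before, we may assume that the learner is deterministic.

Put $T_0=\lceil(G/(mr))^2\rceil$ and $u_0=0$. Let $v_t=0$ for $t\le T_0$. For $t>T_0$, let $v_t$ have norm $G-2mr$ and be orthogonal to $x_t$ and $u_{t-1}$. Define
\[
f_t(x)=\ip{v_t}x+\frac m2\|x-u_{t-1}\|^2,\qquad u_t=u_{t-1}-\frac{v_t}{mt}.
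\]
By orthogonality, $\|u_t\|^2\le\sum_{\tau>T_0}G^2/(m\tau)^2\le r^2$. So $u_t\in\K$, and the gradients have norm at most $G$ on $\K$. By induction,
\[
\sum_{\tau\le t}f_\tau(x)=\frac{mt}2\|x-u_t\|^2-\sum_{\tau\le t}\frac{\|v_\tau\|^2}{2m\tau}.
\]
Since $f_t(x_t)\ge0$, we obtain
\[
\Reg_T(u_T)\ge\frac{(G-2mr)^2}{2m}\ln\frac{T+1}{T_0+1}.
\]

\subsection{The penalty of CLASP grows with $1/m$}\label{app:clasp}

Let $\K=[-r,r]$ and $0<4mr\le G$. Take $f_t(x)=\frac m2x^2-\frac34Gx$, so that $f_t'\in[-G,-G/2]$ on $\K$. Reveal $g_t(x)=Lx$ when $x_t=r$, and $g_t=0$ otherwise.

With its step-size $1/(mt)$, CLASP moves right by at least $G/(2mt)$ per iteration until it reaches $r$. It then pays $L^2r^2$ and is projected to $0$. Consecutive visits $t<t'$ to $r$ therefore satisfy $t'\le e^{2mr/G}(t+1)+1$. Hence CLASP has
\[
\CCV_{T,2}\ge(1-o(1))\,\frac{G}{2mr}\,L^2r^2\ln T .
\]
This exceeds the bound of Corollary~\ref{cor:upper} by a factor of order $G/(mr)$.

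\end{document}
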